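\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\Adv}{\mathcal R}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sT}{\mathsf T}
\newcommand{\sK}{\mathsf K}
\newcommand{\eps}{\varepsilon}

\title{How many bits make overfitting benign?\\
\large Label noise and $\ell_\infty$ robustness on Gaussian classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that fits mislabelled training points can be accurate and yet
adversarially vulnerable. We determine how long its description must be to
avoid this. The setting is $\ell_\infty$ attacks on two well-separated
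spherical Gaussian classes of unit variance in $\R^d$, with a fixed noise rate
and $n=d^{\alpha+o(1)}$ mislabelled examples. Put $L=\sqrt{2\log d}$ and let the
attack radius satisfy $r/L\to\rho$. To interpolate with vanishing adversarial
test error, the number of bits needed per mislabelled example is $\Theta(rL)$ if
$\rho<1$ and $rL\to\infty$. It is $d^{(1-\rho\sqrt{2-\rho^2})/2+o(1)}$ if
$1<\rho<\sqrt2$, and no number suffices if $\rho>\sqrt2$. In the first regime we
find the exact constant, provided that $r\gg\sqrt{\log\log d}$ and $\rho$ avoids
a discrete set of jumps. With $O(1)$ bits per mislabelled example, every
interpolator has adversarial error tending to one at every radius
$r\gg1/\sqrt{\log n}$. At these sample sizes, the known covering theorems on
label noise require $r\ge(2-o(1))L$.
\end{abstract}

\section{Introduction}

Fitting noisy labels exactly need not harm test accuracy~\cite{bartlett}.
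Sanyal, Dokania, Kanade and Torr~\cite{sanyal} showed that it can harm
robustness. Their argument covers the data with balls, each heavy enough to
receive a mislabelled example. An attacker who can cross a ball then moves any
test point onto such an example. Their illustration is a pair of
well-separated spherical Gaussians, and their main norm is $\ell_\infty$. Paleka
and Sanyal~\cite{paleka} extended the argument to all compactly supported
distributions. They also showed that in high dimension it cannot be improved
much without some assumption on the classifier.

On Gaussian classes this leaves a wide gap. A class of unit variance
essentially fills a cube of half-side $L=\sqrt{2\log d}$, and every cube of
half-side $(1-\eps)L$ has mass at most $\exp(-d^{\Omega(1)})$. With
polynomially many samples, both theorems therefore need a radius of
$(2-o(1))L$, the full width of a class. At small radii, a classifier can stay
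robust by recording each mislabelled point as an isolated exception. That
takes memory, and we ask how much of it is really needed.

Call the \emph{price} of radius $r$ the least description length, in nats per
mislabelled example, at which one can interpolate with vanishing adversarial
test error. Table~\ref{tab} gives the answer. Isoperimetry, the standard tool
for such bounds~\cite{bubeck,fawzi,gilmer}, yields only about $r^2/2$. It looks
at one error region at a time, and for a single region it is tight: the
extremal region is a half-space $\{x_1>t\}$. But an error region that must
catch $n$ random points cannot resemble one half-space. Our lower bounds
measure how much faster such a region has to grow.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Radius, with $r/L\to\rho$ & Price\\
\midrule
$\rho<1$ and $r\gg1/L$ & $\Theta(rL)$\\
$\rho<1$ and $r\gg\sqrt{\log\log d}$, away from the jumps of $\psi$
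 & $(\psi(\alpha,\rho)+o(1))\,rL$\\
$1<\rho<\sqrt2$ & $d^{\theta(\rho)+o(1)}$\\
$\rho>\sqrt2$ & infinite\\
\bottomrule
\end{tabular}
\caption{Well-separated Gaussian classes, a fixed noise rate and
$n=d^{\alpha+o(1)}$ mislabelled examples. The functions $\psi$ and $\theta$ are
given in \eqref{eq:psi} and \eqref{eq:theta}.}
\label{tab}
\end{table}

\paragraph{Summary of Theoretical Contributions}
\begin{enumerate}[leftmargin=0.6cm]
\item For Gaussian classes, $r\le\sqrt{\log n}$ and $\log d\le n^{1/4}$, we prove
a finite-sample bound. With $b$ nats per mislabelled example, the fraction of
wrong labels that a classifier fits exceeds its adversarial error by at most
$O\bigl((b+1)/(r\sqrt{\log n})\bigr)$ (Theorem~\ref{thm:small}).
\item At polynomial sample sizes we prove the lower bounds in the last three
rows of Table~\ref{tab}. The price changes from logarithmic to polynomial in $d$
as the radius crosses $L$ (Theorem~\ref{thm:exact}).
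\item For well-separated classes we construct interpolators, based on unions of
boxes, that match these bounds (Theorem~\ref{thm:upper}).
\end{enumerate}

\section{Theoretical Setting}\label{sec:setting}

Logarithms are natural. We write $\gamma$ for the standard Gaussian measure in
any dimension, $\varphi$ and $\Phi$ for the one-dimensional density and
distribution function, and $\bar\Phi=1-\Phi$. The letter $C$ denotes universal
constants. All classifiers are Borel.

A clean example has a uniform label $y\in\{0,1\}$ and input $x=\mu_y+\xi\in\R^d$,
where $\xi\sim\gamma$. The training set consists of $m$ independent examples,
each with its label flipped independently with probability $\eta\in(0,1/2)$. We
put $n=\eta m$.

\begin{defn}[Adversarial error, memorisation and budget]
The \emph{adversarial error} of $f:\R^d\to\{0,1\}$, measured on a clean example,
is
\[
\Adv_r(f)=\Pr\bigl[\exists z:\ \|z-x\|_\infty\le r,\ f(z)\ne y\bigr].
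\]
Its \emph{memorisation} $\Mem(f)$ is the number of mislabelled training examples
on which $f$ outputs the flipped label, divided by $n$. A class $\cH$ of
classifiers has \emph{budget} $b$ if $\log|\cH|\le bn$. The class may depend on
the distribution and on $r$, but not on the sample.
\end{defn}

Any learner whose output is stored in $bn/\log2$ bits selects from a class of
budget $b$. This includes a network with finite-precision weights, however it
is trained. If $f$ interpolates the training set, then $\Mem(f)\to1$ in
probability as $n\to\infty$.

\subsection{Memorisation under small perturbations}

The first result says that a classifier with a small budget pays for each
fitted fraction of the noise with about the same amount of adversarial error.

\begin{thm}\label{thm:small}
There is a universal constant $C$ with the following property. Suppose that
$n\ge C$, $\log d\le n^{1/4}$ and $0<r\le\sqrt{\log n}$, and let $\cH$ have budget
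$b$. With probability at least $1-3e^{-\sqrt n}$, every $f\in\cH$ satisfies
\[
\Adv_r(f)\ \ge\ \Mem(f)-\frac{C(b+1)}{r\sqrt{\log n}}.
\]
The same holds if $x=G_y(\xi)$ for any maps $G_0,G_1$ that are $1$-Lipschitz from
$\ell_\infty$ to $\ell_\infty$.
\end{thm}

No assumption is made on the distance between the classes. For $b=O(1)$ and
$r\gg1/\sqrt{\log n}$, every interpolator in $\cH$ has adversarial error
$1-o(1)$. The last sentence of the theorem covers, for example, classes that
are uniform on unit cubes.

The proof, in Appendix~\ref{app:small}, builds a fixed family of at most
$e^{\sqrt n}$ sets. Up to a small measure, every possible error region lies
inside one of them, which in turn lies inside the region vulnerable to attack.
The family is too small to overfit. Hence a member of it that contains many
mislabelled examples has large measure.

\subsection{The exact price of robustness}

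From now on, $\eta$ and $\alpha>0$ are fixed, $d\to\infty$, and
\begin{equation}\label{eq:regime}
\frac{\log n}{\log d}\to\alpha,\qquad L=\sqrt{2\log d},\qquad\frac rL\to\rho.
\end{equation}
``With high probability'' means with probability tending to one. Define
\begin{align}
\psi(\alpha,\rho)&=(1-\rho)\Bigl(\lfloor A\rfloor+\sqrt{A-\lfloor A\rfloor}\Bigr)
 +\frac\rho2\lceil A\rceil,\quad A=\frac{\alpha}{(1-\rho)^2},
 &&0\le\rho<1,\label{eq:psi}\\
\theta(\rho)&=\tfrac12\bigl(1-\rho\sqrt{2-\rho^2}\bigr),
 &&1<\rho<\sqrt2.\label{eq:theta}
\end{align}
For $\rho<1$ put $b^*=\psi(\alpha,\rho)\,rL$.

\begin{thm}\label{thm:exact}
Assume \eqref{eq:regime}, fix $\eps>0$, and let $\cH$ have budget $b$. Each of the
following holds with high probability.
\begin{enumerate}[label=(\roman*)]
\item If $\rho<1$ and $r/\sqrt{\log\log d}\to\infty$, then every $f\in\cH$ satisfies
$\Adv_r(f)\ge\Mem(f)-(1+\eps)\,b/b^*-\eps$.
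\item If $1<\rho<\sqrt2$ and $b\le d^{\theta(\rho)-\eps}$, then every $f\in\cH$
satisfies $\Adv_r(f)\ge\Mem(f)-\eps$.
\item If $\rho>\sqrt2$, then every interpolator, in $\cH$ or not, satisfies
$\Adv_r(f)\ge1-\eps$.
\end{enumerate}
\end{thm}

When $\alpha<(1-\rho)^2$ the threshold in (i) has the simple form
\[
b^*=(1+o(1))\Bigl(\frac{r^2}2+r\sqrt{2\log n}\Bigr).
\]
The first term is the isoperimetric cost. The second is the cost of handling
$n$ points at once, and it dominates when $r\ll L$. For any $\alpha$ and
$\rho=0$, we have $b^*=(\lfloor\alpha\rfloor+\sqrt{\alpha-\lfloor\alpha\rfloor})\,rL$.

Part (iii) is an elementary observation, included to complete the picture. Part
(i) is the hardest. We show that if an error region carries a well-spread
probability measure, then a random perturbation of size $r$ turns that measure
into nearly $\gamma$, so almost the whole class is vulnerable. Otherwise, linear
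programming duality covers the region with boxes. Each box is either too simple
to overfit or too small to be hit without spending about $b^*$ nats. The details
are in Appendix~\ref{app:exact}.

\subsection{Robust interpolation with unions of boxes}

For upper bounds, a robust classifier must exist in the first place. We call
the classes \emph{well separated} if some classifier $c$, chosen without the
sample, has $\Adv_r(c)=o(1/m)$. A threshold on one coordinate achieves this
when $\|\mu_1-\mu_0\|_\infty\ge2r+4\sqrt{\log m}$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:regime}, let the classes be well separated, and fix $\eps>0$. In
each case below there is a class of budget $b$ that, with high probability,
contains an interpolator $f$ with $\Adv_r(f)=o(1)$.
\begin{enumerate}[label=(\roman*)]
\item $\rho<1$, $rL\to\infty$ and $b=(1+\eps)b^*$. At the jumps of $\psi$, namely
when $\rho>0$ and $A$ is an integer, take $b=(1+\eps)(b^*+r^2/2)$ instead.
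\item $1<\rho<\sqrt2$ and $b=d^{\theta(\rho)+\eps}$.
\end{enumerate}
\end{thm}

The classifier recognises each mislabelled example by some of its unusually
large coordinates. Suppose it tests $\xi_{i_j}>s_j+r$ for $j=1,\dots,w$. An
attacker can pass this test whenever $\xi_{i_j}>s_j$ for all $j$. For $n$ such
tests to be harmless we need $\sum_js_j^2/2\approx\log n$. For suitable
coordinates to exist we need $s_j+r\le L$. Storing the tests as an unordered set
costs about $\sum_j(rs_j+r^2/2)$ nats each, and minimising this gives $b^*$. See
Appendix~\ref{app:upper}.

By letting $rL$ grow slowly in (i), one sees that any budget $b\to\infty$ permits
interpolation with vanishing \emph{natural} error. So if
$1\ll b\ll\sqrt{\log n}$, overfitting can be benign for accuracy. Yet by
Theorem~\ref{thm:small}, every interpolator with that budget has adversarial
error $1-o(1)$ at a radius tending to zero.

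\section{Related Work}

The closest results are those of~\cite{sanyal,paleka}, discussed above. Peng and
Yang~\cite{peng} study the damage caused by interpolation in nonparametric
regression. Concentration of measure was linked to adversarial examples
in~\cite{gilmer,fawzi}. Bubeck and Sellke~\cite{bubeck} combined it with a union
bound over a function class, as we do in Lemma~\ref{lem:count}, to bound the
Euclidean Lipschitz constant of interpolators from below. They also ask about
$\ell_\infty$ and about robust test error. Von Berg et al.~\cite{vonberg} extend
their isoperimetric approach to discontinuous classifiers. In our setting the
true price exceeds the isoperimetric bound by a factor of order $L/r$ when
$1/L\ll r\ll L$, and by a power of $d$ when $1<\rho<\sqrt2$.

Theorem~\ref{thm:small} draws on the theory of influences. The scale
$\sqrt{\log}$ appears in the Gaussian KKL theorem of Keller, Mossel and
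Sen~\cite{kms}. Austin~\cite{austin} showed that $\ell_\infty$-Lipschitz functions
on connected product spaces are close to juntas. Passing to binary digits goes
back to~\cite{bkkkl}. Lemma~\ref{lem:sparse} adapts the random partitions and
degree reduction of Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{kklms}. We
give an entropy version on an unbalanced tree, which in our Gaussian setting
avoids the logarithmic loss in their exponent.

Theorem~\ref{thm:exact}(i) uses the level-$k$ inequality of Keller, Lifshitz and
Marcus~\cite{klm}. It also uses Talagrand's duality between spread measures and
fractional covers, as in~\cite{fknp}. Part (ii) uses a sequential coupling in the
style of Marton~\cite{marton}. The boxes in Theorem~\ref{thm:upper} are a
Gaussian relative of the tribes function~\cite{tribes}, selected by random
coding.

\section{Conclusion}

On Gaussian classes, fitted label noise causes $\ell_\infty$ vulnerability far
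below the radius reached by covering arguments, unless the classifier spends
enough memory on it. Our constructions show that arguments using only
description length cannot go further than Table~\ref{tab}. We have not
determined the leading constant for $r=O(\sqrt{\log\log d})$ or at the jumps of
$\psi$, and we do not treat $\rho\in\{1,\sqrt2\}$. The constructions are
existence results, and we make no claim that gradient training attains them.

\appendix
\section{Proofs for Section~\ref{sec:setting}}

For $E\subseteq\R^d$ let $E^r=E+[-r,r]^d$. The error regions of $f$ are
$E_{f,y}=\{\xi:f(\mu_y+\xi)\ne y\}$. Let $N_y(E)$ count the mislabelled examples
with true label $y$ and $\xi\in E$. It is binomial with mean $n\gamma(E)/2$. We have
\begin{equation}\label{eq:basic}
\Mem(f)=\frac1n\sum_yN_y(E_{f,y}),\qquad
\Adv_r(f)\ge\frac12\sum_y\gamma(E_{f,y}^r).
\end{equation}
Both relations remain true if $\mu_y+\xi$ is replaced by a $1$-Lipschitz map
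$G_y(\xi)$. We use Bernstein's inequality in this form: a binomial variable of
mean $\lambda$ exceeds $\lambda+\sqrt{2\lambda t}+2t/3$ with probability at most
$e^{-t}$.

\begin{lem}\label{lem:count}
Let $\cH$ have budget $b$, and let $\beta>0$. For each $f\in\cH$ and $y$, fix a set
$Z_{f,y}$ of measure at most $e^{-\beta}$. With probability at least $1-e^{-n}$,
every $f\in\cH$ satisfies $\sum_yN_y(Z_{f,y})\le n(b+2)/\beta$.
\end{lem}
\begin{proof}
The sum $X$ is binomial with mean at most $ne^{-\beta}$, so $\E e^{\beta X}\le e^n$.
Hence $\Pr[\beta X>n(b+2)]\le e^{-n(b+1)}$. Take a union bound over $\cH$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

The binary digits of $\Phi(\xi_1),\dots,\Phi(\xi_d)$ are independent fair bits. For
$\ell\in\{1,2,4,\dots\}$, the digits of $\Phi(\xi_j)$ in positions
$\ell^2,\dots,4\ell^2-1$ form a \emph{block} $v$ of \emph{scale} $\ell(v)=\ell$. It
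has $3\ell^2$ digits. Let $\xi^v$ be $\xi$ with block $v$ resampled, and put
\[
J_v(g)=\E|g(\xi)-g(\xi^v)|,\qquad P(g)=\sum_v\ell(v)J_v(g).
\]
All Lipschitz constants refer to $\ell_\infty$.

\begin{lem}\label{lem:perimeter}
If $g$ is $2$-Lipschitz, then $P(g)\le C\gamma(g\ne0)$.
\end{lem}
\begin{proof}
Fix $t\in\R$ and put $q=\bar\Phi(|t|)$. Resampling the block of scale $\ell$ in
coordinate $j$ moves $\Phi(\xi_j)$ by at most $2^{1-\ell^2}$. So $t$ lies between
the old and new values of $\xi_j$ with probability at most
$\min(2q,2^{2-\ell^2})$. Summing over the scales,
\[
\sum_\ell\ell\min(2q,2^{2-\ell^2})\le Cq\sqrt{\log(1/q)}\le C\varphi(t).
\]
The change in $g$ is at most the integral of $|\partial_jg|$ between the two
values. Thus $P(g)\le C\int\|\nabla g\|_1\,d\gamma$. Finally, $\|\nabla g\|_1\le2$
almost everywhere, and $\nabla g=0$ almost everywhere on $\{g=0\}$.
\end{proof}

We now use the Fourier--Walsh expansion in the digits. We also use the
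log-Sobolev inequality on the discrete cube,
$\mathrm{Ent}(g^2)\le2\sum_S|S|\hat g(S)^2$, where
$\mathrm{Ent}(u)=\E u\log u-\E u\log\E u$; see~\cite{odonnell}.

\begin{lem}[Sparse approximation]\label{lem:sparse}
Let $T\ge2$ be a power of two and let $F:\R^d\to\{0,1\}$ be measurable. There is a
linear combination $\tilde F$ of at most $e^{T^2}+1$ Walsh characters, with
coefficients in $[-1,1]$, such that
\[
\|F-\tilde F\|_2^2\le CP(F)/T.
\]
Each character uses at most $3T^3$ digits, all of scale at most $T$.
\end{lem}
\begin{proof}
For Boolean $F$, Parseval's identity gives
$J_v(F)=2\sum_{S\cap v\ne\emptyset}\hat F(S)^2$. Let $F'$ be $F$ with all digits of
scale above $T$ frozen at random values. Then
\[
\E\|F-F'\|_2^2\le\sum_{\ell(v)>T}J_v(F)\le P(F)/T,\qquad\E P(F')\le P(F).
\]
Some choice therefore has $T\|F-F'\|_2^2+P(F')\le2P(F)$. So we may assume that $F$
depends only on the finitely many digits of scale at most $T$. The constant case
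is trivial. Replacing $F$ by $1-F$ costs at most one character, so we also
assume $0<p:=\E F\le1/2$.

Let $\cS$ be a random set of digits with $\Pr[\cS=S]=\hat F(S)^2/p$, and put
\[
\Lambda=\sum_v\ell(v)\Pr[\cS\cap v\ne\emptyset]=\frac{P(F)}{2p}.
\]
Note that $\Lambda\ge\Pr[\cS\ne\emptyset]=1-p\ge1/2$.

\emph{Step 1: bins.} For each scale $\ell\le T$, throw its blocks independently
and uniformly into $(T/\ell)^2$ bins. Call $S$ \emph{split} if it meets at most one
block in every bin. If $S$ meets $k$ blocks of scale $\ell$, then two of them share
a bin with probability at most $\min(1,(k\ell/T)^2)\le k\ell/T$. So we can fix the
bins with
\begin{equation}\label{eq:split}
\Pr[\cS\text{ is not split}]\le\Lambda/T.
\end{equation}
A split set has at most $3T^2(1+\log_2T)\le3T^3$ digits. View each bin $a$ as a set
of digits. Let $Y_a(S)=S\cap a$ if this set meets at most one block, and
$Y_a(S)=*$ otherwise. Write $Y=(Y_a)_a$. We will bound the entropy of $Y(\cS)$.

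\emph{Step 2: a tree.} To each of the $4^i$ bins of scale $\ell=T/2^i$, assign
$D_a=3i+1$. Then $\sum_a2^{-D_a}\le1$ and $\ell D_a\le2T$. By Kraft's inequality,
the bins are the leaves of a binary tree in which $a$ has depth at most $D_a$.
Identify each node with the set $X$ of digits below it.

For a node $X$, let $z$ assign values to the digits outside $X$, and let $F_z$ be
the restriction of $F$. Draw a pair $(z,S)$, with $S\subseteq X$, with probability
$2^{-|X^c|}\hat F_z(S)^2/p$. Put $Y_X=(Y_a(S))_{a\subseteq X}$ and
$h(X)=H(Y_X\mid z)$. At the root, $h$ equals $H(Y(\cS))$.

Let $X$ have children $X'$ and $X''$. The experiment at $X'$ draws $(z,z'',S')$,
where $z''$ assigns the digits of $X''$. By Parseval, $(z,S')$ has the same law as
$(z,S\cap X')$ in the experiment at $X$. Hence
$H(Y_{X'}\mid z)\le h(X')+I(S';z''\mid z)$. The mutual information is at most the
expected divergence from uniform of the law of $z''$ given $(z,S')$. With $\E_z$
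denoting a uniform average, this divergence is
\[
\frac1p\,\E_z\sum_{S'\subseteq X'}
 \mathrm{Ent}_{z''}\bigl(\hat F_{z,z''}(S')^2\bigr)
\le\frac2p\,\E_z\sum_{S\subseteq X}|S\cap X''|\,\hat F_z(S)^2
=2\,\E|\cS\cap X''|.
\]
The same holds with the children exchanged. Subadditivity of entropy gives
$h(X)\le h(X')+h(X'')+2\E|\cS\cap X|$. A block in bin $a$ has $3\ell^2$ digits and
lies in at most $D_a$ internal nodes. Summing over the tree and using
$\ell D_a\le2T$,
\begin{equation}\label{eq:tree}
H(Y(\cS))\le\sum_ah(a)+12T\Lambda.
\end{equation}

\emph{Step 3: the leaves.} Fix a bin $a$ of scale $\ell$, and a restriction $G=F_z$
to that bin with mean $g>0$. Put $k=3\ell^2$ and $J=\sum_{v\subseteq a}J_v(G)$. The
function $\chi(t)=t\log(1/t)$ satisfies $\chi(t)\le1-t$, and
$\chi(t)\le Dt+e^{-D}$ for every $D$.

Given $z$, the outcome $Y_a=\emptyset$ has probability $g$. The outcome $*$ has
probability at most $1-g$, and $1-g\le J/g$ by a union bound over the blocks. So
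these two outcomes contribute at most $(1+D_a)J/g+e^{-D_a}$ to the entropy of
$Y_a$.

Every other outcome is a nonempty subset $S$ of one block $v$, and has
probability $\hat G(S)^2/g$. The character of $S$ has mean zero and is independent
of $G(\xi^v)$, so $|\hat G(S)|\le J_v(G)$. Also
$\sum_{\emptyset\ne S\subseteq v}\hat G(S)^2\le J_v(G)$. Since $g\le1$,
\[
\sum_{\emptyset\ne S\subseteq v}\hat G(S)^2\log\frac g{\hat G(S)^2}
\le\sum_{\emptyset\ne S\subseteq v}2|\hat G(S)|\bigl(k|\hat G(S)|+e^{-k}\bigr)
\le(2k+2)J_v(G).
\]
The entropy of $Y_a$ given this $z$ is thus at most $(2k+D_a+3)J/g+e^{-D_a}$. The
variable $z$ has density $g/p$ with respect to the uniform law, and
$2k+D_a+3\le11T\ell$. Therefore
\[
h(a)\le\frac{11T}p\sum_{v\subseteq a}\ell(v)J_v(F)+e^{-D_a}.
\]
Together with \eqref{eq:tree}, this gives $H(Y(\cS))\le34T\Lambda+1\le35T\Lambda$.

\emph{Step 4: truncation.} Keep the split sets $S$ for which
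$\Pr[Y(\cS)=Y(S)]\ge e^{-T^2}$. There are at most $e^{T^2}$ of them, because $Y$ is
injective on split sets. By \eqref{eq:split} and Markov's inequality, $\cS$ is
discarded with probability at most $36\Lambda/T$. The discarded Fourier weight is
therefore at most $36p\Lambda/T=18P(F)/T$.
\end{proof}

\begin{lem}[Containers]\label{lem:container}
Under the hypotheses of Theorem~\ref{thm:small}, there are an integer
$\beta\ge\lfloor r\sqrt{\log n}/C\rfloor$ and a family $\mathcal U$ of at most
$e^{\sqrt n}$ sets with the following property. For every Borel set $E$, some
$U\in\mathcal U$ satisfies
\[
\gamma(E\setminus U)\le e^{-\beta},\qquad\gamma(U\setminus E^r)\le e^{-\beta}.
\]
\end{lem}
\begin{proof}
Let $T$ be the largest power of two with $T^2\le(\log n)/10$. For now let $\beta$ be
any integer in $[0,rT/16]$, so that $e^\beta\le n^{1/30}$.

\emph{A net.} We construct a family $\mathcal V$ with $\log|\mathcal V|\le n^{2/5}$
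and the following property. Suppose $u:\R^d\to[-r,r]$ is $2$-Lipschitz and
$\gamma(u\ne0)\le p$, where $p\ge e^{-\beta}$. Then $u$ is within $C_0p/T$ of
$\mathcal V$ in $L^1(\gamma)$. Here $C_0\ge1$ is universal.

Cut $[-r,r]$ into $N=\lceil2rTe^\beta\rceil$ intervals of equal length
$s\le e^{-\beta}/T$. Since $P(u)=\int P(\one_{u>t})\,dt$, we can choose a level $t_i$
in each interval so that the functions $F_i=\one_{u>t_i}$ satisfy
$s\sum_iP(F_i)\le P(u)$. The function $-r+s\sum_iF_i$ is within $s$ of $u$
everywhere.

Put $K=\lceil e^{T^2}\rceil+1$. Apply Lemma~\ref{lem:sparse} to $F_i$, round the
coefficients to multiples of $1/(NK)$, and threshold the result at $1/2$. This
changes $F_i$ on a set of measure at most $CP(F_i)/T+8/N$. The total $L^1$ error is
at most $9s+CP(u)/T$, which is at most $C_0p/T$ by Lemma~\ref{lem:perimeter}. There
are fewer than $4T^2d$ digits of scale at most $T$. So for large $n$, the logarithm
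of the number of possible results is at most
\[
NK\bigl(3T^3\log(4T^2d)+\log(3NK)\bigr)
\le n^{1/30+1/10+1/4}(\log n)^C\le n^{2/5}.
\]

\emph{From mean error to exponential tails.} Put $\Delta=2eC_0/T$ and
$\beta=\lfloor r/(3\Delta)\rfloor\le rT/16$. Let $\mathcal F$ be the set of
$1$-Lipschitz functions $\R^d\to[0,r]$. We claim that for $0\le k\le\beta$ there is
$\mathcal G_k\subseteq\mathcal F$, of size at most $|\mathcal V|^k$, such that every
$f\in\mathcal F$ has some $g\in\mathcal G_k$ with
\begin{equation}\label{eq:chain}
\gamma(|f-g|>k\Delta)\le e^{-k}.
\end{equation}
Take $\mathcal G_0=\{0\}$. For each pair $(g,u)\in\mathcal G_k\times\mathcal V$, put
into $\mathcal G_{k+1}$ one member of $\mathcal F$ within $C_0e^{-k}/T$ of $g+u$ in
$L^1$, if one exists.

Suppose that $f$ and $g$ satisfy \eqref{eq:chain}. Let $f'$ be the pointwise median
of $f-k\Delta$, $g$ and $f+k\Delta$. It is $1$-Lipschitz and lies between $f$ and $g$,
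so $f'\in\mathcal F$. The difference $f'-g$ is $2$-Lipschitz and vanishes outside a
set of measure $e^{-k}$. By the net property, some $g'\in\mathcal G_{k+1}$ has
$\|f'-g'\|_1\le2C_0e^{-k}/T$. Markov's inequality gives
$\gamma(|f'-g'|>\Delta)\le e^{-k-1}$. Since $|f-f'|\le k\Delta$ everywhere, the claim
follows.

Let $\mathcal U$ consist of the sets $\{g\le r/2\}$ with $g\in\mathcal G_\beta$. Then
$\log|\mathcal U|\le\beta n^{2/5}\le\sqrt n$. Given $E$, apply \eqref{eq:chain} with
$k=\beta$ to $f=\min(r,\mathrm{dist}_\infty(\cdot,E))$, and let $U=\{g\le r/2\}$. On
both $E\setminus U$ and $U\setminus E^r$ we have $|f-g|\ge r/2>\beta\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If $\beta=0$, then $r\sqrt{\log n}$ is bounded by a universal constant. In that case
it suffices that there are at most $2n$ mislabelled examples, which fails with
probability at most $e^{-n/3}$.

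Otherwise $\beta\ge r\sqrt{\log n}/C$. Apply Bernstein's inequality with
$t=2\sqrt n$. With probability at least $1-2e^{-\sqrt n}$, we have
$N_y(U)\le n\gamma(U)/2+3n^{3/4}$ for all $U\in\mathcal U$ and both $y$. Let $U_{f,y}$
be the container of $E_{f,y}$, and apply Lemma~\ref{lem:count} to
$Z_{f,y}=E_{f,y}\setminus U_{f,y}$. By \eqref{eq:basic},
\[
\Mem(f)\le\Adv_r(f)+e^{-\beta}+6n^{-1/4}+(b+2)/\beta.
\]
Since $r\sqrt{\log n}\le\log n$, the last three terms add up to at most
$C(b+1)/(r\sqrt{\log n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Parts (i) and (ii) share a reduction. Let $\delta_d\to0$. Suppose that to every Borel
set $E$ with $\gamma(E^r)<1-\delta_d$ we can assign a set $Z(E)$, independent of the
sample, such that
\begin{equation}\label{eq:dich}
\gamma(Z(E))\le2e^{-\beta}\quad\text{and, with high probability,}\quad
\sup_{E,y}N_y(E\setminus Z(E))=o(n).
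\end{equation}
With high probability, all the other sets $E$ satisfy
$N_y(E)\le N_y(\R^d)\le n\gamma(E^r)/2+o(n)$. If $\beta\to\infty$, then
\eqref{eq:basic} and Lemma~\ref{lem:count} give, with high probability and for all
$f\in\cH$,
\begin{equation}\label{eq:concl}
\Mem(f)\le\Adv_r(f)+\frac{b+2}{\beta-\log2}+o(1).
\end{equation}

\subsubsection*{Part (i)}

Fix $\eps_1\in(0,1)$ and put $\beta=(1-\eps_1)b^*$. Then $\beta\to\infty$ and
$\beta=O(L^2)$. By \eqref{eq:concl}, it suffices to prove \eqref{eq:dich} for every
such $\eps_1$. We first record the meaning of $\psi$.

\begin{lem}\label{lem:psi}
Among finite sequences $\sigma_j\in(0,1-\rho]$ with $\sum_j\sigma_j^2\ge\alpha$, the
minimum of $\sum_j(\sigma_j+\rho/2)$ is $\psi(\alpha,\rho)$. The function $\psi$ is
lower semicontinuous.
\end{lem}
\begin{proof}
The numbers $\tau_j=\sigma_j^2/(1-\rho)^2$ lie in $(0,1]$ and sum to at least $A$, so
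there are at least $\lceil A\rceil$ of them. Moving mass from a smaller $\tau_j$ to a
larger one decreases $\sum_j\sqrt{\tau_j}$. Hence this sum is at least
$\lfloor A\rfloor+\sqrt{A-\lfloor A\rfloor}$. Both bounds are attained by
$\lfloor A\rfloor$ ones followed by the fractional part of $A$, if it is nonzero. The
second bound is continuous in $A$, and $\lceil A\rceil$ is lower semicontinuous.
\end{proof}

Put
\[
a=\lceil5\sqrt{\log\log d}\,\rceil,\qquad r'=\lfloor r\rfloor-3a-1,\qquad R=r'+a+1.
\]
By assumption, $r'/r\to1$. A \emph{cell} is an interval $I=[i,i+1)$ with
$i\in\mathbb Z$. Its \emph{level} $t(I)$ is its distance from the origin, and its
\emph{weight} is $w(I)=\exp(-(t(I)-r')_+^2/2)$. We have
\[
\varphi(t(I)+1)\le\gamma(I)\le e^{-t(I)^2/2}\le w(I),\qquad\sum_Iw(I)\le CL.
\]

\begin{lem}[A random perturbation]\label{lem:kernel}
There is a Markov kernel $\sT$ on $\R$ that preserves $\gamma$, moves each point by at
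most $r$, and depends on its starting point only through its cell. For every
$g\in L^2(\gamma)$ of mean zero, it satisfies
\[
\sum_Iw(I)\,(\sT g(I))^2\le CLe^{-a^2/4}\|g\|_2^2.
\]
\end{lem}
\begin{proof}
Let $O=[-a,a)$, and call the cells outside $O$ \emph{outer}. For an outer cell $I$,
let $I^+$ be its translate by $R$ away from the origin. Let $I^-$ be its translate by
$R$ towards the origin if $t(I)\ge a+R$, and let $I^-=O$ otherwise. Put
\[
F(I)=\gamma(I)-\gamma(I^+)+\gamma(I^{++})-\cdots.
\]
Then $0\le F(I)\le\gamma(I)$ and $F(I)+F(I^+)=\gamma(I)$.

From an outer cell $I$, go to $I^-$ with probability $F(I)/\gamma(I)$, and to $I^+$
otherwise. From $O$, go to each $I$ with $I^-=O$ with probability $F(I)/\gamma(O)$,
and stay in $O$ otherwise. This is possible because $\gamma(O)\ge1/2$. Then output a
sample of $\gamma$ conditioned on the new state. The flow between $I$ and $I^-$ is
$F(I)$ in each direction, so $\gamma$ is preserved. Each move has length at most
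$R+2a=\lfloor r\rfloor$.

Let $\|g\|_2=1$, and write $g_I$ and $g_O$ for conditional means. Over the outer
cells,
\[
\sum\gamma(I)g_I^2\le1,\qquad\sum\gamma(I)|g_I|\le(1-\gamma(O))^{1/2}\le e^{-a^2/4}.
\]
Since $g$ has mean zero, $|g_O|\le2e^{-a^2/4}$, and so $|\sT g|\le4e^{-a^2/4}$ on $O$. On
an outer cell,
\[
(\sT g(I))^2\le2g_{I^-}^2+2\frac{\gamma(I^+)^2}{\gamma(I)^2}\,g_{I^+}^2.
\]
The cells inside $O$ and the terms with $I^-=O$ contribute at most $CLe^{-a^2/2}$ to
the weighted sum. For the remaining terms, it suffices to show that every outer
cell $I$ satisfies
\[
\frac{w(I^+)}{\gamma(I)}\le Ce^{-a^2/4},\qquad
\frac{w(I)\gamma(I^+)}{\gamma(I)^2}\le Ce^{-a^2/4}.
\]
Let $t=t(I)$. The first ratio is at most
$C\exp\bigl(((t+1)^2-(t+a+1)^2)/2\bigr)\le Ce^{-a^2/2}$. The second is at most
$C\exp\bigl((t+1)^2-(u^2+v^2)/2\bigr)$, where $u=(t-r')_+$ and $v=t+R$. Now
$u+v\ge2(t+1)$ and $v-u\ge a$, so $(u^2+v^2)/2\ge(t+1)^2+a^2/4$.
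\end{proof}

Write $f^{=k}$ for the degree-$k$ part of the Efron--Stein decomposition of $f$. We
need the following level-$k$ inequality. It follows from Theorem~1.5 in the first
arXiv version of~\cite{klm}, which has $K^2$ in place of $K^4$.

\begin{fact}[Keller, Lifshitz and Marcus]\label{fact:klm}
Let $\Omega$ be a finite probability space, and let $f:\Omega^d\to\{0,1\}$ have mean
$p>0$. Let $K>1$ and $1\le k\le\frac14\log(1/p)$. Suppose that fixing the values of any
$j\le k$ coordinates leaves the mean of $f$ at most $K^jp$. Then
$\|f^{=k}\|_2^2\le p^2\bigl(CK^4\log(1/p)/k\bigr)^k$.
\end{fact}

Let $Q\subseteq\R^d$ be the set of points whose coordinates all lie in cells of level
at most $L$. It contains $[-L,L]^d$, so $\gamma(Q)=1-O(1/L)$. A \emph{box} is a set
$B=\{\xi:\xi_j\in I_j\text{ for all }j\in S\}$, where $S\ne\emptyset$ and each $I_j$ is a
cell of level at most $L$. Put
\[
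M(B)=\prod_{j\in S}\bigl(L\,w(I_j)\bigr).
\]

\begin{lem}[Spread regions are vulnerable]\label{lem:spread}
There is a sequence $\delta_d\to0$ with the following property. Suppose that $E\cap Q$
carries a probability measure $\nu\le e^\beta\gamma$ with $\nu(B)\le M(B)$ for all boxes
$B$. Then $\gamma(E^r)\ge1-\delta_d$.
\end{lem}
\begin{proof}
Regard $\gamma$ as a measure on cells and $\nu$ as a measure on $d$-tuples of cells. Let
$\pi$ be the probability measure proportional to $w$ on the cells of level at most
$L$, and put $\omega=(\gamma+\pi)/2$. Let $\sK$ be the kernel that keeps a cell with
probability $1/2$ and otherwise replaces it by a sample of $\pi$. Then
$\gamma\sK=\omega$ and $\pi\sK=\pi$.

Let $h$ be the density of $\nu\sK^{\otimes d}$ with respect to $\omega^{\otimes d}$. The
marginal of $\nu$ on $S$ is at most $(CL^2)^{|S|}\pi^{\otimes S}$, and $\pi\le2\omega$. Hence
\[
0\le h\le e^\beta,\qquad\E[h\mid\text{coordinates in }S]\le(CL^2)^{|S|}.
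\]
We claim that
\begin{equation}\label{eq:level}
\|h^{=k}\|_2\le\bigl(CL^4\sqrt\beta\bigr)^k\qquad\text{for all }k\ge1.
\end{equation}
For $k>\beta/4$ this follows from $\|h\|_2\le e^\beta\le e^{4k}$.

Now let $k\le\beta/4<d$. The function $h$ vanishes if any coordinate has level above
$L$. We may therefore merge those cells, which makes the space finite. To obtain a
Boolean function, attach an independent uniform $u_j\in\{0,\dots,N-1\}$ to each
coordinate, and put
\[
f=\one\Bigl\{\Bigl(\sum_ju_j\bmod N\Bigr)<\lfloor Ne^{-\beta}h\rfloor\Bigr\}.
\]
Given fewer than $d$ coordinates, $f$ has the same conditional mean as
$\lfloor Ne^{-\beta}h\rfloor/N$. So the two functions have the same degree-$k$ part. For
large $N$ their mean lies in $[e^{-\beta}/2,e^{-\beta}]$, and Fact~\ref{fact:klm} applies
with $K=CL^2$. Letting $N\to\infty$ proves \eqref{eq:level}.

Define $\tilde\sT:L^2(\gamma)\to L^2(\omega)$ by $\tilde\sT g=2\sT g-\pi(\sT g)$. Then
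$\sK\tilde\sT=\sT$, $\tilde\sT1=1$ and $\omega(\tilde\sT g)=\gamma(g)$. If $g$ has mean zero,
then $\tilde\sT g$ is $2\sT g$ centred under $\omega$. As $\omega\le w$,
Lemma~\ref{lem:kernel} gives
\[
\|\tilde\sT g\|_{L^2(\omega)}\le\lambda\|g\|_2,\qquad
\lambda=CL^{1/2}e^{-a^2/8}=O(L^{-23/4}).
\]
Thus $\tilde\sT^{\otimes d}$ preserves the Efron--Stein degree, and has norm at most
$\lambda^k$ in degree $k$. For every measurable $D\subseteq\R^d$ we get
\[
\bigl|\nu\sT^{\otimes d}(D)-\gamma(D)\bigr|
=\bigl|\langle h,\tilde\sT^{\otimes d}\one_D\rangle-\gamma(D)\bigr|
\le\sum_{k\ge1}\bigl(C\lambda L^4\sqrt\beta\bigr)^k=O(L^{-3/4}).
\]
The measure $\nu\sT^{\otimes d}$ is concentrated on $E^r$, so we take $D=E^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Suppose that $\gamma(E^r)<1-\delta_d$. Consider the finite linear program with a
variable $\nu_q$ for each product of $d$ cells $q\subseteq Q$. It maximises $\sum_q\nu_q$
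subject to
\[
0\le\nu_q\le e^\beta\gamma(E\cap q),\qquad
\sum_{q\subseteq B}\nu_q\le M(B)\quad\text{for all boxes }B.
\]
Its value is below $1$. Otherwise we could scale a solution down to total mass $1$ and
distribute each $\nu_q$ over $E\cap q$ in proportion to $\gamma$, contradicting
Lemma~\ref{lem:spread}. By duality, there are $z_B\ge0$ with
\begin{equation}\label{eq:dual}
\sum_Bz_BM(B)+e^\beta\int_{E\cap Q}\Bigl(1-\sum_Bz_B\one_B\Bigr)_+d\gamma<1.
\end{equation}
Call $B$ \emph{coarse} if $\gamma(B)\ge e^{-\beta}M(B)$. This notion does not depend on
$E$. Put
\[
Z(E)=\Bigl\{\xi\in E\cap Q:\ \sum_{B\text{ coarse}}z_B\one_B(\xi)<\tfrac12\Bigr\}.
\]
By \eqref{eq:dual},
\[
\tfrac12\gamma(Z(E))\le\int_{E\cap Q}\Bigl(1-\sum_Bz_B\one_B\Bigr)_+d\gamma
+\sum_{B\text{ not coarse}}z_B\gamma(B)\le e^{-\beta}.
\]
This is the first half of \eqref{eq:dich}.

Let $B$ be a coarse box with levels $t_j$, $j\in S$, and put $s_j=(t_j-r')_+\le L-r'$.
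Then $e^\beta\ge M(B)/\gamma(B)\ge\prod_jLe^{(t_j^2-s_j^2)/2}$. Hence
\[
|S|\le\beta,\qquad\sum_{j:\,s_j>0}\bigl(r's_j+r'^2/2\bigr)\le\beta.
\]
There is a constant $\eps_2>0$ such that, for large $d$, every coarse box has
$\sum_js_j^2/2\le(1-\eps_2)\log n$. If not, then along a subsequence
$\sum_j(s_j/L)^2\ge\alpha-o(1)$, and Lemma~\ref{lem:psi} gives
\[
\beta\ge r'L\,\psi(\alpha-o(1),r'/L)\ge(1-o(1))b^*,
\]
contrary to the choice of $\beta$. So every coarse box has $M(B)\ge n^{\eps_2-1}$. It
also has $\gamma(B)\le M(B)/L$.

Since $|S|\le\beta$, there are $e^{O(L^4)}$ coarse boxes. By Bernstein's inequality, with
high probability all of them satisfy, for both $y$,
\[
N_y(B)\le n\gamma(B)+O(L^4)\le\bigl(1/L+O(L^4n^{-\eps_2})\bigr)\,nM(B).
\]
By Markov's inequality, $N_y(Q^c)=o(n)$ with high probability. On these events,
\eqref{eq:dual} gives, uniformly in $E$,
\[
N_y(E\setminus Z(E))\le N_y(Q^c)+2\sum_{B\text{ coarse}}z_BN_y(B)=o(n).\qedhere
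\]
\end{proof}

\subsubsection*{Parts (ii) and (iii)}

For $1<\rho<\sqrt2$, write $\theta=\theta(\rho)$ and put
$\tau=(\rho+\sqrt{2-\rho^2})/2\in(\rho/2,1)$. Then
\begin{equation}\label{eq:tau}
(\rho-\tau)^2=\theta,\qquad\tau^2+(\rho-\tau)^2=1,
\end{equation}
and $u\mapsto u^2+(\rho-u)^2$ is strictly increasing for $u>\rho/2$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
We may assume $\eps<\theta$. Put $\beta=d^{\theta-\eps/2}$, and fix $\tau'\in(\tau,1)$ with
$(\rho-\tau')^2>\theta-\eps/3$. For large $d$ we have $r\ge L+1$. If $|u|\le L$, a standard
normal variable is farther than $r$ from $u$ with probability at most
$p(u)=e^{-(r-|u|)^2/2}$. Let
\[
Q'=\Bigl\{\zeta\in[-L,L]^d:\ \sum_{j:\,|\zeta_j|>\tau'L}p(\zeta_j)\le1/L\Bigr\}.
\]
The $\gamma$-integral of this sum over the cube is at most
$d^{1-\tau'^2-(\rho-\tau')^2+o(1)}$, which is $d^{-\Omega(1)}$ by \eqref{eq:tau}. So
$\gamma(Q')\to1$.

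We show that $\gamma(E\cap Q')\ge e^{-\beta}$ implies $\gamma(E^r)\ge1-o(1)$, uniformly in
$E$. Then \eqref{eq:dich} holds with $Z(E)=E\cap Q'$, and \eqref{eq:concl} finishes the
proof.

Let $\zeta$ have the law of $\gamma$ conditioned on $E\cap Q'$, and let $\nu_j$ be the law
of $\zeta_j$ given $\zeta_1,\dots,\zeta_{j-1}$. By the chain rule,
$\sum_j\E\,\mathrm{KL}(\nu_j\|\gamma)\le\beta$. Call $j$ \emph{biased} if
$\nu_j([-1,1])<1/2$. As $\gamma([-1,1])>0.68$, Pinsker's inequality gives
$\mathrm{KL}(\nu_j\|\gamma)\ge1/16$ for biased $j$. So the expected number of biased
indices is at most $16\beta$.

Generate pairs $(\xi_j,\zeta_j)$ in order, with conditional marginals $\gamma$ and $\nu_j$
given the past. If $j$ is biased, draw the two independently. Otherwise, couple them
so that at least one lies in $[-1,1]$. This is possible because the two
probabilities sum to more than $1$. Then $\xi\sim\gamma$ and $\zeta\in E\cap Q'$.

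If $\|\xi\|_\infty\le L$, then every unbiased $j$ has $|\xi_j-\zeta_j|\le L+1\le r$. For
biased $j$, the variable $\xi_j$ is standard normal given all of $\zeta$. Split the biased
indices according to whether $|\zeta_j|\le\tau'L$. This gives
\[
\Pr[\|\xi-\zeta\|_\infty>r]
\le\Pr[\|\xi\|_\infty>L]+16\beta\,e^{-(r-\tau'L)^2/2}+1/L.
\]
The middle term is at most $d^{-\eps/6+o(1)}$, so the right side is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(iii)]
For independent $\xi,\zeta\sim\gamma$ we have
$\Pr[\|\xi-\zeta\|_\infty>r]\le de^{-r^2/4}\to0$. With high probability each class has a
mislabelled example, and the $r$-ball around the first one contains a $1-o(1)$
fraction of that class. Every interpolator errs at the centres of both balls.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

With high probability there are at most $n'=\lceil n+n^{2/3}\rceil$ mislabelled
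examples. We construct a fixed family $\mathcal W$ of sets $V$, each with
$\gamma(V^r)=o(1)$. With high probability, one of them will contain the vectors $\xi_i$
of all mislabelled examples.

\paragraph{From sets to classifiers.}
Choose a grid so fine that, with high probability, the $m$ training inputs lie in
distinct grid cubes. Draw $m2^m$ independent uniform $\{0,1\}$-colourings of the cubes.
If the inputs lie in distinct cubes, then some colouring matches all the training
labels with probability at least $1-e^{-m}$. By averaging, we can fix a family
$\mathcal G$ of $m2^m$ colourings that contains such a match with high probability. For
$V\in\mathcal W$ and $g\in\mathcal G$, define
\[
f_{V,g}(x)=\begin{cases}g(x)&\text{if }x-\mu_{c(x)}\in V,\\c(x)&\text{otherwise.}\end{cases}
\]
With high probability, $c$ returns the true label of every training input. A set $V$ as
above and a matching $g$ then give an interpolator.

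Suppose that $c$ is correct on the whole $r$-ball around a test point $\mu_y+\xi$. Then
$f_{V,g}$ can err on that ball only if $\xi\in V^r$. Hence
$\Adv_r(f_{V,g})\le\Adv_r(c)+\gamma(V^r)=o(1)$. Since $\eta$ is fixed, the class has budget
$n^{-1}\log|\mathcal W|+O(1)$. The $O(1)$ term is negligible in both parts.

\paragraph{Part (i).}
Let $\psi'=\psi(\alpha,\rho)+\rho/2$ if $A$ is an integer, and $\psi'=\psi(\alpha,\rho)$
otherwise. Fix a small $\eps_1>0$. Choose constants $\sigma_1,\dots,\sigma_w$ in the open
interval $(0,1-\rho)$ with
\[
\sum_j\sigma_j^2=\alpha,\qquad\sum_j(\sigma_j+\rho/2)\le\psi'+\eps_1.
\]
To find them, take the minimiser in Lemma~\ref{lem:psi} and slightly shrink its full
entries. Compensate by enlarging the fractional entry or, if $A$ is an integer, by
adding one small entry.

Put $\delta=1/(rL)\to0$. Since $\delta/n=d^{-\alpha+o(1)}$, by continuity there are
$s_j=(1+o(1))\sigma_jL$ with $\prod_j\bar\Phi(s_j)=\delta/n$. Let
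$p=\prod_j\bar\Phi(s_j+r)$. Integrating the bound $\varphi(u)/\bar\Phi(u)\le u+1/u$ gives
\begin{equation}\label{eq:cost}
\log\frac1{np}\le\log\frac1\delta+\sum_j\Bigl(rs_j+\frac{r^2}2+\frac r{s_j}\Bigr)
\le(\psi'+\eps_1+o(1))\,rL.
\end{equation}

Take $w$ disjoint groups of $\lfloor d/w\rfloor$ coordinates. A \emph{test} chooses one
coordinate $i_j$ from each group, and is the set
$\{\xi:\xi_{i_j}>s_j+r\text{ for all }j\}$. Its $r$-enlargement has measure $\delta/n$. Since
$\sigma_j+\rho<1$, the expected number of coordinates in group $j$ that exceed $s_j+r$ is
$d^{\Omega(1)}$. By a Chernoff bound, with high probability every training example has at
least half this number in every group. It then lies in at least a fraction $2^{-w}p$ of
all tests.

Draw an infinite list of independent uniform tests. Assign to each mislabelled example
the position of the first test that contains it. On the event above, each position has
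expectation at most $2^w/p$. By Markov's inequality, with high probability the positions
sum to at most $D=\lceil2^wn'/(\delta p)\rceil$. By averaging, fix a list for which this
holds with high probability over the sample.

Let $\mathcal W$ consist of all unions of at most $n'$ listed tests whose distinct
positions sum to at most $D$. Each $V\in\mathcal W$ has $\gamma(V^r)\le n'\delta/n\to0$.
There are at most $\binom Dk/k!\le D^k/(k!)^2$ sets of $k$ positive integers with sum at most
$D$. As $p\le\delta/n$, we have $D\ge n'^2$, so this bound increases with $k\le n'$. Therefore
\[
\log|\mathcal W|\le\log(n'+1)+n'\log\frac{e^2D}{n'^2}
\le n'\Bigl(\log\frac1{np}+\log\frac1\delta+O(1)\Bigr).
\]
By \eqref{eq:cost}, this is at most $(\psi'+\eps_1+o(1))\,rLn$. Taking $\eps_1$ small
proves (i).

\paragraph{Part (ii).}
By \eqref{eq:tau}, we can choose $\tau''$ slightly below $\tau$, and then $\kappa$, so that
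\[
(\rho-\tau'')^2<\kappa<\min(1-\tau''^2,\ \theta+\eps/2).
\]
Put $w=\lceil d^\kappa\rceil$. The expected number of coordinates above $\tau''L$ is
$d^{1-\tau''^2+o(1)}$. So with high probability every training example has at least $w$ of
them. A test now requires $w$ specified coordinates to exceed $\tau''L$. Its
$r$-enlargement has measure
\[
\bigl(1-\bar\Phi(r-\tau''L)\bigr)^w
\le\exp\bigl(-d^{\kappa-(\rho-\tau'')^2+o(1)}\bigr)=o(1/n).
\]
Let $\mathcal W$ consist of all unions of at most $n'$ tests. Then
$\log|\mathcal W|\le n'\log(d^w+1)=o(nd^{\theta+\eps})$, which proves (ii). \qed

\end{document}
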